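# Four Dimensions Suffice: A Sharp Threshold for Identifying Binary Codes from Noiseless Gaussian Sign Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sign embedding turns a neuron into a code $q\in\{\pm1\}^N$ acting on the features $\mathtt{sign}(Gx)$. The recovery theory of AngularQ shows that order $N/\log N$ exact scores can distinguish all codes, under a spectral condition that forces the input dimension $p$ to be $\Omega(N/\log N)$. We determine how far the dimension can be lowered. For Gaussian $G$, independent uniform inputs, noiseless scores, and every $p\ge4$, fixed or growing, recovery of a uniformly random code has a sharp threshold as $N\to\infty$ at
$$n_\star=\frac{2(p-1)}{p-2}\cdot\frac{N}{\log_2N}$$
inputs. No inputs chosen independently of $G$ do better. A factor $\log_23$ more inputs distinguish all codes simultaneously. Dimension four is the limit: with inputs independent of $G$, exact recovery needs $\Omega(N)$ inputs when $p=3$ and $\Omega(N^2)$ when $p=2$. The results are information-theoretic and give no efficient decoder.

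## 1 Introduction

A binary neuron can be learned exactly only if its outputs determine its bits. For a Gaussian embedding $G\in\mathbb R^{N\times p}$ and unit inputs $X=[x_1,\dots,x_n]$, this is a question about the matrix
$$S=\mathtt{sign}(X^\top G^\top)\in\{\pm1\}^{n\times N},$$
since the code $q$ produces the scores $Sq/N$. In high dimension, $S$ resembles a matrix of independent signs. In fixed dimension, its $nN$ entries are determined by $O(n+N)$ real numbers. *How many dimensions does $S$ need in order to tell binary codes apart?*

We review related work in Appendix 4 and discuss the closest results here. For independent pooling matrices, the threshold for recovering a random code is $2N/\log_2N$ (El Alaoui et al., 2019; Scarlett & Cevher, 2017), in a line of work going back to Erdős & Rényi (1963). The AngularQ paper (Anonymous, 2027) reaches this order for sign embeddings. Its stationarity theorems rest on its Eq. (61), which states that $S$ separates all codes with probability at least $1-\beta$ if
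$$n\ge C\lambda_{\max}(X^\top X)\left(\frac N{\log(eN)}+\log\frac{2N}\beta\right).\tag{1}$$
As that paper notes, $n/\lambda_{\max}(X^\top X)\le p$. No amount of data can therefore satisfy (1) unless $p=\Omega(N/\log N)$.

**Our Results.** For uniform inputs we lower the required dimension from order $N/\log N$ to four, and we show that three is too few. We also find the exact recovery constant for every $p\ge4$. It equals $3$ at $p=4$ and decreases to the classical value $2$ as $p\to\infty$.

**Proof Summary.** Along a short arc of inputs, the score difference of two codes jumps whenever the arc crosses a hyperplane on whose bit the codes disagree. We want it to vanish as rarely as a random walk does, for exponentially many code differences at once. We split every large difference into layers, each close to a typical random walk plus a polynomial. The layers may be arbitrarily dependent, but the first is much larger than the rest. A deterministic perturbation bound for zero sets of typical walks then controls their sum.

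**Scope and Organization.** Section 2 states the results and Section 3 discusses their limits. Appendix 5 develops the main estimate, and Section 6 contains the proofs.

**Notations.** The rows of $G$ are independent $\mathcal N(0,I_p)$ vectors $g_j$. A ternary vector has entries in $\{-1,0,1\}$. Unmarked logarithms are natural. Limits are as $N\to\infty$, and "with high probability" means with probability $1-o(1)$.

## 2 Identifying Codes from Sign Embeddings

Call a code $q$ *identifiable* if no other $q'\in\{\pm1\}^N$ has $Sq'=Sq$. All codes are identifiable exactly when $S$ has no nonzero ternary kernel vector. A *decoder* is any function of $(G,X,Sq)$. For $p\ge3$, define $n_\star$ as in the abstract.

**Theorem 2.1 (Sharp Identification Threshold).** *Fix $\kappa\in(0,1)$ and let $p=p(N)\ge4$ be arbitrary.*

**(a)** *Let the inputs be independent and uniform on $\mathbb S^{p-1}$, and independent of $G$. Let $q$ be a code that may depend on $G$ but not on the inputs. If $n\ge(1+\kappa)n_\star$, then $q$ is identifiable with high probability. If $n\ge(1+\kappa)(\log_23)\,n_\star$, then with high probability all codes are identifiable.*

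**(b)** *Let the inputs be arbitrary but independent of $G$, and let $q$ be uniform and independent of both. If $n\le(1-\kappa)n_\star$, every decoder fails with high probability. In particular, with high probability only a vanishing fraction of codes is identifiable.*

*Proof.* See Sections 6.5–6.7. □

The constant has a geometric explanation. Neighboring inputs are about $n^{-1/(p-1)}$ apart, so about $Nn^{-1/(p-1)}$ hyperplanes separate them. Their unnormalized scores differ by the square root of that number. Each score thus carries at most about $\frac{p-2}{2(p-1)}\log_2N$ new bits. Part (a) shows that this is the only first-order loss.

Below dimension four a second obstruction appears, because the inputs fail to separate some pairs of rows.

**Theorem 2.2 (Dimensions Two and Three).** *Let the inputs be independent of $G$.*

**(a)** *If $p\in\{2,3\}$ and $n=o(N^{2/(p-1)})$, then with high probability any given fixed code is not identifiable.*

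**(b)** *Let $p=3$, so that $n_\star=4N/\log_2N$. Fix $\kappa\in(0,1)$, and let $q$ be uniform and independent of $(G,X)$. With $n\ge(1+\kappa)n_\star$ independent uniform inputs, with high probability every code having the scores of $q$ differs from it in fewer than $N/\log^6N$ bits. With any $n\le(1-\kappa)n_\star$ inputs, the probability that a decoder makes only $o(N)$ errors tends to zero.*

*Proof.* See Sections 6.5 and 6.7. □

**Stationarity.** Theorem 2.1 also removes the dimension restriction from AngularQ's certificate when the inputs are uniform. Let a student $w\in\mathbb S^{p-1}$ have code $q=\mathtt{sign}(Gw)$, and let a teacher have code $q^\star$. Let $\mathcal E(s,t)$ be a fixed loss between student and teacher scores. Following Assumption 2.1 of that paper, suppose $\partial_s\mathcal E(s,t)$ has the sign of $s-t$ and vanishes at $s=t$. The unified sampled gradient is then a positive multiple of
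$$(I-ww^\top)\,G^\top S^\top DS\,(q-q^\star),\tag{2}$$
where $D$ is a positive diagonal matrix determined by $w$, $X$, and the scores (its Eq. (57)).

**Corollary 2.3 (Stationarity in Every Dimension $p\ge4$).** *Fix $w$ and such a loss. Take $p\ge4$ and $n\ge(1+\kappa)n_\star$ inputs as in Theorem 2.1(a). With high probability, simultaneously for all $q^\star\in\{\pm1\}^N$, the gradient (2) vanishes only if $\mathtt{sign}(Gw)=q^\star$.*

*Proof.* See Section 6.8. □

## 3 Discussion

**What Is Sharp.** The minimal dimension and the threshold for a random code are both exact. For separating all codes at once, our bounds differ by the factor $\log_23$, as do those of Erdős & Rényi (1963). We do not close this gap.

**Which Codes Are Covered.** Like Eq. (61) of AngularQ, our results concern the full cube of codes. When $N\le p$, every code equals $\mathtt{sign}(Gw)$ for some $w$. When $N>p$, such codes form a proper subset that can be easier to identify. We therefore do not claim that $n_\star$ is necessary in Corollary 2.3.

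**Concluding Remarks.** Condition (1) covers deterministic inputs and gives an explicit failure probability, while our upper bounds are asymptotic and use uniform inputs. In that setting, lowering the dimension to four increases the recovery threshold by a factor of only $3/2$.

# Appendix

## 4 An Overview of Related Work

**Coin Weighing.** Recovering $q$ from $Sq$ is coin weighing in which the coins are points on a sphere and the pools are hemispheres. The sharp thresholds of El Alaoui et al. (2019) and Scarlett & Cevher (2017) concern pools with independent memberships. Berendsohn & Kozma (2020) study geometric pools, with Boolean tests on axis-parallel boxes.

**Geometric Discrepancy.** The exponent $\frac12-\frac1{2d}$ below is that of half-space discrepancy in dimension $d$ (Alexander, 1990; Matoušek, 1995). Discrepancy lower bounds say that the imbalance is sometimes large. We need it to be almost never zero. Our converse combines the classical counting of typical outcomes with a spanning tree of low crossing number, in the spirit of Chazelle & Welzl (1989).

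**Methods.** The multiscale count in Lemma 5.2 is inspired by the scaled local times of Angel et al. (2014). Lemma 5.3 combines Lindeberg replacement with a pessimistic estimator (Raghavan, 1988). Controlling all coefficient vectors of a random system by splitting their supports recalls Bourgain (1989).

## 5 Zero Sets Along Random Circles

Fix an integer $2\le d\le p-1$ and $\eta\in(0,1/10)$. Constants $C$ depend only on $d$ and $\eta$, and $N$ is large. Let $K=K(d,\eta)$ be the integer supplied by Lemma 5.2, and let $M=K^k$ be its largest power not exceeding $N^\eta$. Set
$$\alpha_d=\frac{d-1}{2d},\quad \ell_b=N^{-1/d}M^{-b},\quad L_b=N\ell_b,\quad \varepsilon=(\log N)^{-1/2},\quad m_0=\frac N{\log^6N}.$$
Let $B$ be the largest integer with $L_B\ge M^2$. Then $M\ge N^{\eta/2}$, $M^B\le N$, $B\le2/\eta$, and $L_B<M^3$.

### 5.1 Crossing Times

Normalize the rows $g_j$ to unit length. For unit $g,g'$, write $\rho=g^\top g'$ and $\vartheta=\sqrt{1-\rho^2}$. If $g'$ is uniform, then $\vartheta^2\sim\mathrm{Beta}(\frac{p-1}2,\frac12)$. Rescaling the variable in the beta integral gives
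$$\mathbb P(\vartheta\le y)\le y^{p-1}\le y^d,\qquad 0\le y\le1.\tag{3}$$

A *circle* $\omega=(\xi,\xi')$ consists of two independent $\mathcal N(0,I_p)$ vectors. The process $x_\omega(t)=\xi\cos t+\xi'\sin t$ is stationary with standard Gaussian marginals. Let $\tau_g$ be the argument of $z_g=g^\top\xi'-\mathrm i\,g^\top\xi$, so that
$$g^\top x_\omega(t)=|z_g|\sin(t-\tau_g).$$
We say $g$ *crosses* an interval if it contains $\tau_g$ or $\tau_{-g}=\tau_g+\pi$, modulo $2\pi$. For an interval of length $\ell\le1$ this has probability $\ell/\pi$. For ternary $a$, the function
$$F_a(t)=\tfrac12\sum_ja_j\,\mathrm{sign}\big(g_j^\top x_\omega(t)\big)$$
jumps by $+1$ at $\tau_{a_jg_j}$ and by $-1$ at $\tau_{-a_jg_j}$, for each $j\in\operatorname{supp}a$.

**Lemma 5.1 (Weak Correlation of Crossings).** *Let $0<\ell\le1$.*

**(a)** *Fixed $g,g'$ both cross $[0,\ell)$ with probability at most $C\ell^2/\vartheta$.*

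**(b)** *Let $|f(\omega,\tau)|\le1$, with $f=0$ for $\tau\notin[0,\ell)$, and set $Y(g)=\mathbb E_\omega f(\omega,\tau_g)$. Norms are over uniform $g$. If every $f(\omega,\cdot)$ has integral zero, then $\|Y\|_2\le C\ell^{3/2}\log(e/\ell)$. If every $f(\omega,\cdot)$ is orthogonal to all polynomials of degree less than $d$, then $\|Y\|_2\le C\ell^{(d+1)/2}$.*

*Proof.* See Section 6.1. □

### 5.2 Walks with Robustly Small Zero Sets

Let $\mathcal P$ denote the polynomials of degree at most $d$. For $t\in[0,1)$, let $I_s(t)$ be the $K$-adic interval of length $K^{-s}$ containing $t$. The $M$ intervals of level $k$ are *leaves*. For bounded $U$, define
$$\operatorname{osc}(U;I)=\min_{P\in\mathcal P}\sup_I|U-P|,\qquad \|U\|_*=\sup_t\frac1k\sum_{s=0}^kK^{s/2}\operatorname{osc}(U;I_s(t)).$$
This seminorm vanishes on $\mathcal P$. Let $\mathcal W_\lambda$ be the class of bounded measurable $W$ on $[0,1)$ with the following properties.

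- **(W1)** $\|W\|_*\le K\sqrt{\lambda+M}$.
- **(W2)** If $\lambda\ge M$, then for *every* bounded $U$ with $\|U\|_*\le\sqrt{\lambda/K}$, the set $\{|W+U|\le\sqrt{\lambda/M}\}$ meets at most $M^{1/2+\eta}$ leaves.

Take independent uniform points $u_1^\pm,u_2^\pm,\dots$ in $[0,1)$. For $c=(c_+,c_-)$, put $|c|=c_++c_-$ and
$$W_c=\sum_{i\le c_+}1_{[u_i^+,1)}-\sum_{i\le c_-}1_{[u_i^-,1)}.$$

**Lemma 5.2 (Robust Zero Sets).** *For a sufficiently large constant $K$ and every $c\in\{0,\dots,N\}^2$, we have $W_c\in\mathcal W_{|c|}$ outside an event of probability $N^{-4}$.*

*Proof.* See Section 6.2. □

### 5.3 Layers and Anti-Concentration

In $L^2[0,1)$, let $\Pi_0$ project onto $\mathcal P$, and let $\Pi$ project onto the functions that belong to $\mathcal P$ on each leaf. Put $\Delta=\Pi-\Pi_0$. Its range $\mathcal H$ has dimension at most $(d+1)M$. Equivalence of norms on $\mathcal P$ gives
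$$\|h\|_\infty\le C\sqrt M\|h\|_2\ \ (h\in\mathcal H),\qquad \|\Delta W\|_\infty\le Ck\|W\|_*,\qquad \|\Pi W-W\|_\infty\le \frac{Ck}{\sqrt M}\|W\|_*.\tag{4}$$
For an interval $\Gamma$, let $\Delta_\Gamma F$ be $\Delta$ applied to $F|_\Gamma$ after rescaling $\Gamma$ to $[0,1)$. Distances in $\mathcal H$ use the $L^2$ norm.

**Lemma 5.3 (Layer Decomposition).** *With high probability over $G$, every ternary $a$ with support size $m\ge m_0$ splits as $a=a^0+\dots+a^r$. The layers have disjoint supports, $r\le C\log N$, and $|\operatorname{supp}a^i|\le2^{1-i}\varepsilon m$ for $i\ge1$. For each $i$, each $0\le b\le B$, and each interval $\Gamma$ of length $\ell_b$,*
$$\mathbb P_\omega\Big(\operatorname{dist}\big(\Delta_\Gamma F_{a^i},\,\Delta\mathcal W_{\lambda_i}\big)>2\sqrt{L_b}/M\Big)\le4M^{5-b/2},\tag{5}$$
*where $\lambda_i$ counts the rows in $\operatorname{supp}a^i$ that cross $\Gamma$.*

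*Proof.* See Section 6.3. □

Fix one such decomposition for each $a$, depending only on $G$. A bound on $\mathbb P(F_a(t)=0)$ alone cannot hold for all $a$: a balanced vector supported in a small cap gives zero on most inputs. We therefore restrict attention to inputs near which the first layer dominates.

Set $v_j=1$ on $\operatorname{supp}a^0$, $v_j=-\varepsilon^{-1/2}i^2$ on $\operatorname{supp}a^i$ for $i\ge1$, and $v_j=0$ elsewhere. An interval $\Gamma$ of length $\ell_b$ is *active* if at most $L_b\log N$ rows cross it and
$$\sum_{j:\ g_j\text{ crosses }\Gamma}v_j\ge\varepsilon m\ell_b.\tag{6}$$
A *probe* is a circle $\omega$ together with an independent uniform $t\in[0,\ell_0)$. Partition $[0,\ell_0)$ into intervals of length $\ell_b$, and let $\Gamma_b(t)$ be the one containing $t$. The probe is *active for $a$* if $\Gamma_0(t),\dots,\Gamma_B(t)$ are all active.

**Proposition 5.4 (Uniform Anti-Concentration).** *For $G$ as in Lemma 5.3 and every ternary $a$ with support size at least $m_0$,*
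$$\mathbb P_{\omega,t}\big(\text{the probe is active for $a$ and }F_a(t)=0\big)\le N^{-\alpha_d+12\eta}.$$

*Proof.* See Section 6.4. □

## 6 Technical Proofs

### 6.1 Proof of Lemma 5.1

We have $z_{g'}=\rho z_g+\vartheta z$, where $z$ is an independent standard planar Gaussian with density $\phi$. Hence $\tau_{g'}-\tau_g$ is independent of the uniform angle $\tau_g$, and has density
$$\psi_\rho(y)=\mathbb E\int_0^\infty s\,\phi(se^{\mathrm iy}-\mu)\,ds,\qquad \mu=\rho|z_g|/\vartheta.$$
The $r$-th derivative of the integrand in $y$ is at most $C_r(1+s)^{r+1}e^{-(s-|\mu|)^2/4}$ in absolute value. Therefore
$$\|\psi_\rho^{(r)}\|_\infty\le C_r\vartheta^{-r-1}.\tag{7}$$
The case $r=0$ proves (a).

For (b), suppose $f(\omega,\cdot)$ is orthogonal to all polynomials of degree less than $r$, where $r\in\{1,d\}$. For almost every $\omega$, the signed measure $A\mapsto\mathbb E_g[Y(g)1\{\tau_g\in A\}]$ has a bounded density $\iota_\omega$. Let $e_0,e_1,\dots$ be the orthonormal Legendre basis of $L^2[0,\ell)$. By Cauchy–Schwarz,
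$$\|Y\|_2^2=\mathbb E_\omega\langle f,\iota_\omega\rangle\le\sqrt\ell\,\Big(\mathbb E_\omega\sum_{i\ge r}\langle e_i,\iota_\omega\rangle^2\Big)^{1/2}.\tag{8}$$
For bounded $e$, Fubini's theorem gives
$$\mathbb E\langle e,\iota_\omega\rangle^2=\iint e(\tau)e(\tau')\,\mathcal C(\tau'-\tau)\,d\tau\,d\tau',\qquad \mathcal C=\tfrac1{2\pi}\mathbb E_{g,g'}[Y(g)Y(g')\psi_\rho].$$
This kernel is positive semidefinite, and it is continuous by (3) and (7). Mercer's theorem shows that its trace is $\ell\,\mathcal C(0)$. The expected sum in (8) thus equals $\mathcal T(\mathcal C)$, where
$$\mathcal T(\psi)=\ell\psi(0)-\sum_{i<r}\iint e_i(\tau)e_i(\tau')\psi(\tau'-\tau)\,d\tau\,d\tau'.$$
We have $|\mathcal T(\psi)|\le(r+1)\ell\sup_{[-\ell,\ell]}|\psi|$. By the reproducing property, $\mathcal T$ vanishes on polynomials of degree less than $r$. Taylor's theorem and (7) now give
$$|\mathcal T(\psi_\rho)|\le C\ell\,\vartheta^{-1}\min\{1,(\ell/\vartheta)^r\}.$$
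Since $2|Y(g)Y(g')|\le Y(g)^2+Y(g')^2$ and $\rho$ is independent of each of $g,g'$, (8) yields
$$\|Y\|_2\le C\ell\,\big(\mathbb E[\vartheta^{-1}\min\{1,(\ell/\vartheta)^r\}]\big)^{1/2}.$$
The integrand decreases in $\vartheta$. By (3), its expectation is at most $C\ell\log(e/\ell)$ for $r=1$ and $C\ell^{d-1}$ for $r=d$. □

### 6.2 Proof of Lemma 5.2

Put $\zeta=\eta/10$, $R=K^\zeta$, $A=12/\eta$, and $\lambda=|c|$. Constants in this proof do not depend on $K$.

Replace the two jump counts by independent Poisson variables with means $c_\pm$. They equal $c_\pm$ with probability at least $1/(e^2N)$. Since $M^{-A}\le N^{-6}$, it suffices to prove failure probability at most $M^{-A}$ in the Poisson model.

The class $\mathcal W_\lambda$ is invariant under adding elements of $\mathcal P$, so we subtract the linear mean. We then divide by $\sqrt{\max(\lambda,M)}$ and call the result $W$. It has centered independent increments, variance at most one per unit length, and jumps of size at most $M^{-1/2}$.

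**Ranges.** Write $\operatorname{rg}(I)=\sup_IW-\inf_IW$. On an interval of length at most $K^{-s}$ with $s\le k$, the process $K^{s/2}W$ has variance and jump size at most one. Its increments have log moment generating function at most $e^{|\theta|}-1-|\theta|$. By Doob's inequality, its range has exponential moment at most $C$.

Fix a chain $I_0\supset\dots\supset I_k$. For $s<k$, let $Z_s$ be $K^{s/2}$ times the sum of the ranges on the two components of $I_s\setminus I_{s+1}$. Let $Z_k=K^{k/2}\operatorname{rg}(I_k)$. These variables are independent, $\mathbb Ee^{Z_s}\le C$, and $\operatorname{rg}(I_s)\le\sum_{s'\ge s}K^{-s'/2}Z_{s'}$ almost surely. Hence
$$\sum_{s=0}^kK^{s/2}\operatorname{rg}(I_s)\le2\sum_sZ_s\le Rk,\tag{9}$$
except with probability $C^{k+1}e^{-Rk/2}\le M^{-A-2}$. Having (9) on all $M$ chains gives (W1). From now on assume $\lambda\ge M$.

**One Level.** Let $\sigma_s=K^{-(s+1)/2}$. Consider a run of consecutive children of a level-$s$ interval. Measure time in child lengths and height in units of $\sigma_s$. The values of $W$ at the left endpoints, relative to the first, form a walk $V_0=0,V_1,\dots$ of fewer than $K$ steps. The steps are i.i.d., with variance one and bounded third absolute moment.

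For any fixed $A'$ and large $K$, we claim that with probability at least $1-K^{-A'}$,
$$\#\Big\{i:\inf_{t\in[i,i+1)}|V_i+P(t)|\le3R^2\Big\}\le R^4\sqrt K\quad\text{for all }P\in\mathcal P.\tag{10}$$

Except with probability $Ce^{-R}$, all $|V_i|\le R\sqrt K$. Let $\tilde P$ be $P$ clipped to $[-T,T]$, where $T=\lceil5R^2\sqrt K\rceil$. Every index counted in (10) is then also counted with $\tilde P$ in place of $P$. The total variation of $\tilde P$ is at most $2dT$. So all but $2dT$ of the counted indices satisfy $|V_i+\lfloor\tilde P(i)\rfloor|\le4R^2$.

The sequence $(\lfloor\tilde P(i)\rfloor)_i$ is constant on each face of an arrangement of at most $K(2T+1)$ hyperplanes in $\mathbb R^{d+1}$. There are thus at most $K^{2(d+1)}$ such sequences. For a fixed sequence $(y_i)$, let $H=\#\{i:|V_i+y_i|\le4R^2\}$. The Berry–Esseen theorem gives $\sup_y\mathbb P(|V_i-y|\le4R^2)\le CR^2/\sqrt i$. By independence of increments,
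$$\mathbb E\binom Hr\le(CR^2\sqrt K)^r,\qquad\text{so}\qquad\mathbb P(H\ge R^3\sqrt K)\le(Cr/R)^r.$$
Choose a fixed $r>(A'+2d+3)/\zeta$ and take a union bound. Since $2dT+R^3\sqrt K\le R^4\sqrt K$, this proves (10).

**All Levels.** Write $t_J$ for the left endpoint of $J$. Call a level-$s$ interval *regular* if, for each $P\in\mathcal P$, at most $R^5\sqrt K$ of its children $J$ satisfy
$$\inf_{t\in J}|W(t_J)+P(t)|\le3R^2\sigma_s.\tag{11}$$
On a fixed chain, if $I_s$ is irregular then (10) fails for the run to the left or to the right of $I_{s+1}$. These failures depend only on increments in $I_s\setminus I_{s+1}$, so they are independent across $s$. Take $A'=(A+3)/\zeta$. The chain has more than $\zeta k$ irregular levels with probability at most $2^k(2K^{-A'})^{\zeta k}\le M^{-A-2}$.

Thus, with probability at least $1-M^{-A}$, every chain satisfies (9) and has at most $\zeta k$ irregular levels. The remaining argument is deterministic.

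Let $\|U\|_*\le K^{-1/2}$, and choose a best approximation $P_I\in\mathcal P$ to $U$ on each $K$-adic interval $I$. On any chain, call $s<k$ *favorable* if $I_s$ is regular and both $\operatorname{rg}(I_{s+1})$ and $\operatorname{osc}(U;I_s)$ are at most $R^2\sigma_s$. At most $\zeta k+k/R+k/R^2\le3\zeta k$ levels are unfavorable.

Suppose the chain's leaf contains a point where $|W+U|\le M^{-1/2}$. At a favorable level, the triangle inequality shows that $J=I_{s+1}$ satisfies (11) with $P=P_{I_s}$. Given $I_s$, this leaves at most $R^5\sqrt K$ choices. Summing over the possible sets of favorable levels, the number of such leaves is at most
$$2^kK^{3\zeta k}(R^5\sqrt K)^k=2^kM^{1/2+8\zeta}\le M^{1/2+\eta}.$$
This is (W2). □

### 6.3 Proof of Lemma 5.3

**A Potential.** Fix $b$, and write $\ell=\ell_b$ and $\delta=\sqrt{L_b}/M^2$. By stationarity we may take $\Gamma=[0,\ell)$. Let $Z$ be a standard Gaussian in $\mathcal H$, independent of the walks $W_c$. For $h\in\mathcal H$ and $c\in\{0,\dots,N\}^2$, define
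$$\Phi(h,c)=\mathbb P\Big(\exists\,c'\in\{0,\dots,N\}^2,\ c'\ge c:\ \operatorname{dist}\big(h+\delta Z+\Delta W_{c'-c},\,\Delta\mathcal W_{|c'|}\big)>\delta M\Big).$$
Let $e_+=(1,0)$ and $e_-=(0,1)$. The function $\Phi$ has four properties.

1. $\Phi(0,0)\le(N+1)^2N^{-4}+\mathbb P(\|Z\|_2>M)\le1/N$. This uses Lemma 5.2 and $\mathbb P(\|Z\|_2>M)\le e^{-M}$.
2. If $\operatorname{dist}(h,\Delta\mathcal W_{|c|})>2\delta M$, then $\Phi(h,c)\ge1/2$. To see this, take $c'=c$.
3. The gradient and Hessian in $h$ have norms at most $1/\delta$ and $2/\delta^2$, because $\Phi$ is a Gaussian convolution of a $[0,1]$-valued function.
4. For $|c|<N$, $\int_0^1\Phi(h\pm\Delta1_{[u,1)},c+e_\pm)\,du\le\Phi(h,c)$. The left side is the probability of the defining event restricted to $c'\ge c+e_\pm$.

For ternary $a$, set $\Phi_b(a)=\mathbb E_\omega\Phi(h,c)$, where $h=\Delta_\Gamma F_a$ and $c$ counts the upward and downward jumps of $F_a$ in $\Gamma$.

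**Adding One Row.** Extend $a$ by one coordinate whose signed row is $g$. If $g$ does not cross $\Gamma$, then $(h,c)$ is unchanged. If $\tau_{\pm g}=\ell u$ with $u\in[0,1)$, then $\Phi$ changes by
$$\Psi_\pm(u)=\Phi(h\pm\Delta1_{[u,1)},c+e_\pm)-\Phi(h,c).$$
Expand in $h$ at $(h,c+e_\pm)$ to write $\Psi_\pm=\int_0^1\Psi_\pm+f_1+f_2$. Here
$$f_1(u)=\pm\int_u^1\nabla\Phi(h,c+e_\pm)(y)\,dy,$$
and $f_2$ is the Taylor remainder minus its mean.

The constant term is nonpositive by property 4. Since $\nabla\Phi\perp\mathcal P$, integration by parts shows that $f_1$ is orthogonal to all polynomials of degree less than $d$. Also $|f_1|\le1/\delta$ and $|f_2|\le2/\delta^2$. By Lemma 5.1(b), $\Phi_b$ increases by at most a quantity $Y_b(g)$ with
$$\|Y_b\|_2\le C\left(\frac{\ell^{(d+1)/2}}\delta+\frac{\ell^{3/2}\log N}{\delta^2}\right)\le\frac{CM^{4-b/2}\log N}N.\tag{12}$$
The last step uses $N\ell^d\le M^{-b}$ and $\ell\le M^{-b}$. The function $Y_b$ depends only on the signed rows already in $a$.

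**Exceptional Rows.** For $1\le t\le N$, call $g$ *$t$-exceptional for $a$* if $Y_b(\pm g)>M^{5-b/2}/t$ for some sign and some $b\le B$. By (12) and Chebyshev's inequality, a uniform $g$ is $t$-exceptional with probability at most $(t/N)^2/M$.

Let $\nu_t=t/2$ for $t<m_0$, and $\nu_t=\varepsilon t$ otherwise. Consider a set of $t$ indices and a ternary vector supported on part of it, leaving at least $\nu_t$ indices unused. There are at most $(3eN/t)^t$ such choices. Given the used rows, the unused rows are independent. Hence the probability that, for some choice, all unused rows are $t$-exceptional is at most
$$(3e/\sqrt M)^t\quad(t<m_0),\qquad(3eM^{-\varepsilon}\log^6N)^t\quad(t\ge m_0).$$
These bounds sum to $o(1)$. Assume that none of these events occurs.

**Peeling.** Take any ternary vector with support size $t$. Starting from zero, add its coordinates one at a time, always choosing a row that is not $t$-exceptional for the current vector. This is possible until fewer than $\nu_t$ coordinates remain. The resulting layer has $\Phi_b\le1/N+M^{5-b/2}\le2M^{5-b/2}$ for every $b$. Property 2 and Markov's inequality give (5).

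Apply this procedure to $a$ and then to each successive remainder. The first remainder has size less than $\varepsilon m$, and each later step at least halves it. □

### 6.4 Proof of Proposition 5.4

Write $F=F_a$, and let $P_\Gamma$ be the $L^2(\Gamma)$ projection of $F$ onto $\mathcal P$. Call an interval of length $\ell_b$ *faulty* if the event in (5) occurs for some layer. This has probability at most $CM^{5-b/2}\log N$. Call it *sound* if it is active and not faulty.

**One Sound Interval.** Let $\Gamma$ be sound, of length $\ell_b$, and write $L=L_b$. We claim that its $M$ equal subintervals $J$ satisfy
$$\sup_J|P_J-P_\Gamma|\le\sqrt L\log^3N,\tag{13}$$
$$\#\big\{J:\inf_J|P_J|\le3\sqrt{L/M}\log^3N\big\}\le M^{1/2+2\eta}.\tag{14}$$

Rescale $\Gamma$ to $[0,1)$. By (4), there are $W^i\in\mathcal W_{\lambda_i}$ with $\|\Delta F_{a^i}-\Delta W^i\|_\infty\le C\sqrt{L/M}$. Activity and (W1) give $\|W^i\|_*\le C\sqrt{L\log N}$. Both $k$ and the number of layers are $O(\log N)$. Summing (4) over the layers gives (13), and also
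$$\|\Pi F-(W^0+U)\|_\infty\le\sqrt{L/M}\log^3N,$$
where $U$ is $\sum_{i\ge1}W^i$ plus an element of $\mathcal P$.

By (6), $\lambda_0\ge L/\log^7N\ge M^2/\log^7N$ and $\sum_{i\ge1}i^2\lambda_i\le\varepsilon^{1/2}\lambda_0$. Cauchy–Schwarz gives
$$\|U\|_*\le K\sum_{i\ge1}\sqrt{\lambda_i+M}\le2K\varepsilon^{1/4}\sqrt{\lambda_0}+C\sqrt M\log N\le\sqrt{\lambda_0/K}.$$
Every $J$ counted in (14) contains a point where $|W^0+U|\le\sqrt{\lambda_0/M}\log^7N$. Applying (W2) to $O(\log^7N)$ constant shifts of $U$ proves (14).

**Combining Scales.** Suppose the probe is active and $F(t)=0$. Let $\beta$ be the largest $b\le B$ for which $\Gamma_b=\Gamma_b(t)$ is faulty, with $\beta=-1$ if there is none.

At most $L_B\log N$ rows cross $\Gamma_B$, so $|P_{\Gamma_B}(t)|\le CM^3\log N$. For $\beta<b\le B-5$ we have $L_{b+1}\ge M^6$. Telescoping (13) then gives
$$|P_{\Gamma_{b+1}}(t)|\le CM^3\log N+\log^3N\sum_{b'=b+1}^{B-1}\sqrt{L_{b'}}\le3\sqrt{L_{b+1}}\log^3N.$$
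So $\Gamma_{b+1}$ is one of the subintervals of $\Gamma_b$ counted in (14).

For fixed $\omega$, such points $t$ fill at most a fraction $M^{-(B-5-\beta)/2}N^{2\eta}$ of each faulty interval of depth $\beta$. When $\beta=-1$, the same bound applies to $[0,\ell_0)$. When $\beta\ge B-5$, the bound is at least one and holds trivially. Averaging over $\omega$, the probability in question is at most
$$\sum_{\beta=-1}^BCM^{5-\beta/2}\log N\cdot M^{-(B-5-\beta)/2}N^{2\eta}\le CM^{15/2}M^{-B/2}N^{2\eta}\log N.$$
Finally, $M^{-B/2}=(L_B/L_0)^{1/2}\le M^{3/2}N^{-\alpha_d}$ and $M\le N^\eta$. □

### 6.5 Upper Bounds: Large Supports

Let $p\ge3$. To identify a given code $q$, we must exclude nonzero kernel vectors with $a_j\in\{0,q_j\}$. To identify all codes, we must exclude all nonzero ternary kernel vectors. Call the relevant vectors *admissible*, and put $Q=2$ or $Q=3$, respectively.

By discarding inputs, we may assume
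$$n=\left\lceil\frac{(1+\kappa)N\log Q}{\alpha_{p-1}\log N}\right\rceil\ge\frac N{\log N}.$$
Take $d=\min(p-1,d_0)$. Choose $d_0$ large and $\eta$ small, depending only on $\kappa$, so that
$$(\alpha_d-12\eta)\,n\log N\ge(1+\kappa/2)N\log Q.\tag{15}$$
We show that with high probability no admissible kernel vector has support size $m\ge m_0$. This already proves the positive part of Theorem 2.2(b).

**A Regularity Event.** Generate the inputs by normalizing $x_{\omega_i}(t_i)$ for independent probes $(\omega_i,t_i)$. Let $\chi^b_{ij}$ indicate that $g_j$ crosses $\Gamma_b(t_i)$ on the circle $\omega_i$.

Call a probe *round* if the matrix $[\xi,\xi']$ has condition number at most $\Theta=\log\log N$. This has probability $1-o(1)$ uniformly in $p$, since the condition number is finite for each $p$ and tends to one in probability as $p\to\infty$. For a round probe and uniform $g$, the density of $\tau_g$ lies between $1/(2\pi\Theta)$ and $\Theta/(2\pi)$. Define
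$$A_{ij}=\frac{1\{\text{probe $i$ is round}\}\,\chi^0_{ij}}{\mathbb P(\chi_{ij}^0=1\mid\omega_i)}\le\frac{\pi\Theta}{\ell_0}\chi^0_{ij}.$$
Its mean given the probe is at most one. By rotation invariance, its mean given $g_j$ is $\mathbb P(\text{round})$. Chernoff bounds show that with high probability, for all indices,
$$\sum_jA_{ij}\le(1+o(1))N,\qquad\sum_iA_{ij}\ge(1-o(1))n,\qquad\sum_i\chi^0_{ij}\le n\ell_0,\tag{16}$$
and every round probe has $\sum_j\chi^b_{ij}\le L_b\log N$ for all $b\le B$.

We also claim that with high probability, for all $b\le B$,
$$\sup_{y\in[-1,1]^N}\sum_i\Big|\sum_jy_jE_{ij}\Big|\le\frac{nN}{\log^{10}N},\qquad E_{ij}=\frac{\chi^b_{ij}}{\ell_b}-\frac{\chi^0_{ij}}{\ell_0}.\tag{17}$$
We use symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For i.i.d. $Z_1,\dots,Z_n$, independent signs $\gamma_i$, and a uniformly bounded class of functions $h$, they give
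$$\mathbb E\sup_h\sum_i|h(Z_i)|\le n\sup_h\mathbb E|h(Z_1)|+4\,\mathbb E\sup_h\Big|\sum_i\gamma_ih(Z_i)\Big|.$$
Note that $\mathbb EE_{ij}^2\le C/\ell_b$. Apply the inequality over the probes, conditionally on $G$, and use $L^1$ duality. The expected supremum in (17) is at most
$$n\,\mathbb E_G\sup_{|f|\le1}\sum_j\big|\mathbb E_{\rm probe}[fE_{1j}]\big|+CN\sqrt{n/\ell_b},$$
where $f$ ranges over functions of one probe.

For fixed $f$, the inner expectation equals $Y(g_j)+Y(-g_j)$, where $Y$ is defined as in Lemma 5.1(b) from
$$\tilde f(\omega,\tau)=\frac1{\ell_0}\int_0^{\ell_0}f(\omega,t)\Big(\frac{1\{\tau\in\Gamma_b(t)\}}{\ell_b}-\frac1{\ell_0}\Big)dt,\qquad\tau\in[0,\ell_0).$$
This function has integral zero and is bounded by $2/\ell_0$, so $\|Y\|_2\le C\sqrt{\ell_0}\log N$. A second application of the inequality, now over the rows, bounds the expected supremum by
$$CnN\big(\sqrt{\ell_0}\log N+(N\ell_b)^{-1/2}+(n\ell_b)^{-1/2}\big).$$
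The bracket is polynomially small in $N$, because $n\ell_b\ge M^2/\log N$. Markov's inequality proves (17).

**Inactive Probes Confine the Support.** Assume these events and that of Lemma 5.3. Let $a$ have support size $m\ge m_0$. Let $I$ be the set of probes inactive for $a$, and write $n-|I|=un$.

Each round probe in $I$ violates (6) at some depth. Since $\|v\|_\infty\le\log^3N$, (17) gives
$$\sum_{i\in I\text{ round}}\ \sum_jv_j\chi^0_{ij}/\ell_0\le\varepsilon mn+(B+1)nN/\log^7N\le2\varepsilon mn.$$
The negative entries of $v$ have total magnitude at most $C\varepsilon^{1/2}m$. The last bound in (16) therefore gives
$$\sum_{j\in\operatorname{supp}a^0}\ \sum_{i\in I}A_{ij}\le C\Theta\varepsilon^{1/2}mn.$$
Define
$$T_I=\Big\{j:\sum_{i\in I}A_{ij}\le\varepsilon^{1/4}n\Big\}.$$
At most $C\Theta\varepsilon^{1/4}m+2\varepsilon m\le\varepsilon^{1/5}m$ support points of $a$ lie outside $T_I$. Double counting with (16) gives
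$$(1-o(1))\,n|T_I|\le\sum_{i\notin I}\sum_jA_{ij}\le(1+o(1))\,unN.$$
Thus $|T_I|\le(1+\varepsilon')uN$ for a deterministic $\varepsilon'\to0$. It follows that $m\le2uN$ and $u\ge1/(2\log^6N)$.

**Union Bound.** Now fix any set $I$ whose complement has size $un$, with $u\ge1/(2\log^6N)$. If $|T_I|>(1+\varepsilon')uN$, let $\mathcal A_I$ be empty. Otherwise, let it consist of the admissible vectors of support size at least $m_0$ that have at most $2\varepsilon^{1/5}uN$ support points outside $T_I$. Then
$$\log|\mathcal A_I|\le(1+\varepsilon')uN\log Q+O(\varepsilon^{1/5}uN\log\log N)=(1+o(1))uN\log Q.$$

This list depends only on $G$ and the probes in $I$. Condition on these alone, with $G$ as in Lemma 5.3. The other probes remain independent. By Proposition 5.4, a given member of $\mathcal A_I$ is active and zero on all of them with probability at most $N^{-(\alpha_d-12\eta)un}$.

There are at most $(e/u)^{un}=e^{o(uN)}$ sets $I$ of the given size. By (15), the probability that the regularity events hold and a large admissible kernel vector exists is at most
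$$\sum_ue^{-(\kappa/4)uN\log Q}=o(1).\qquad\square$$

### 6.6 Upper Bounds: Small Supports

This is the only step that needs $p\ge4$. Write $\vartheta_{jj'}$ for $\vartheta$ evaluated at $g_j,g_{j'}$. By (3), all $\vartheta_{jj'}\ge N^{-3/4}$, except with probability $N^{-1/4}$.

Also $\mathbb E[\vartheta^{-1}1\{\vartheta\le\log^{-2}N\}]\le\frac32\log^{-4}N$. A Chernoff bound, with summands truncated at $N^{3/4}$, shows that with high probability every $j$ satisfies
$$\sum_{j'\ne j}\vartheta_{jj'}^{-1}\,1\{\vartheta_{jj'}\le\log^{-2}N\}\le2N/\log^4N.$$
Consequently, for every set $J$ of size $m<m_0$ and every $j\in J$,
$$\sum_{j'\in J\setminus\{j\}}\vartheta_{jj'}^{-1}\le3N/\log^4N.$$

Take $\ell=\log^3N/N$. By Lemma 5.1(a), exactly one row of $J$ crosses $[0,\ell)$ with probability at least
$$m\big(\ell/\pi-C\ell^2N/\log^4N\big)\ge m\ell/4.$$
If $a$ has support $J$, this event forces $F_a(0)\ne F_a(\ell)$. By stationarity, $\mathbb P(F_a(0)\ne0)\ge m\ell/8$. Since $n\ge N/\log N$, a small nonzero ternary kernel vector exists with probability at most
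$$\sum_{m\ge1}(2N)^me^{-m\log^2N/8}=o(1).$$
Together with Section 6.5, this proves Theorem 2.1(a). □

### 6.7 Proofs of the Lower Bounds

**Counting Outcomes.** Let $p\ge3$ and condition on the inputs. Extra inputs only help, so take $n=\lfloor(1-\kappa)n_\star\rfloor$. Passing to subsequences, we may assume that $p$ is constant or tends to infinity. Put $\alpha=\alpha_{p-1}$.

Order the inputs by repeatedly choosing one farthest from those already chosen. Let $x_{\pi(i)}$ be the nearest predecessor of $x_i$, at angle $\theta_i$. The first $i$ points are $\theta_i$-separated. For constant $p$, a volume bound gives $\theta_i\le C_p\,i^{-1/(p-1)}$. For $p\to\infty$, we use only $\theta_i\le\pi$ and $\alpha\to1/2$.

Let $y=Sq$. The difference $y_i-y_{\pi(i)}$ is a sum of $N$ independent centered terms, each of variance $4\theta_i/\pi$. In both cases,
$$\mathbb E\Big[|y_1|+\sum_{i\ge2}|y_i-y_{\pi(i)}|\Big]\le nN^{\alpha+o(1)}.$$
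These integers determine $y$. For $R\ge1$, at most $(CR)^n$ points of $\mathbb Z^n$ have $\ell_1$ norm at most $nR$. By Markov's inequality, $y$ therefore lies with high probability in a deterministic set of size
$$N^{(\alpha+o(1))n}=2^{(1-\kappa+o(1))N}.$$

For each $G$, a decoder returns one code per element of this set. Only $2^{(1-\kappa+o(1))N}$ codes lie within Hamming distance $o(N)$ of these outputs. A uniform $q$ is among them with probability $o(1)$. This proves the decoding lower bounds in Theorems 2.1(b) and 2.2(b).

A decoder returning any consistent code succeeds on every identifiable code. Hence the expected fraction of identifiable codes also tends to zero.

**Colliding Columns.** Let $p\in\{2,3\}$ and fix $q$. Given the inputs, the signed columns $q_jS_{\cdot j}$ are i.i.d. and symmetric. They take at most $R=2n^{p-1}=o(N^2)$ values, one for each cell of the hyperplane arrangement of the inputs.

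The uniform distribution minimizes the birthday collision probability. So among $2\lceil\sqrt R\rceil$ signed columns, two agree up to sign with probability at least $1/2$. Given their classes up to sign, the signs are independent and fair. Two columns thus sum to zero with probability at least $1/4$.

The number of disjoint groups of this size tends to infinity, so with high probability some pair sums to zero. Flipping the two corresponding bits leaves $Sq$ unchanged. This proves Theorem 2.2(a). □

### 6.8 Proof of Corollary 2.3

We use the finite-range argument from Section 10.3 of AngularQ, with $G$ again unnormalized. Given $w$ and $X$, the vector $c=S^\top DS(q-q^\star)$ lies in a finite set that does not depend on $G$. For each nonzero element $c$ of that set, $(I-ww^\top)G^\top c\ne0$ almost surely.

Thus, almost surely and for all $q^\star$, the vanishing of (2) forces $c=0$. Taking the inner product with $q-q^\star$ and using the positivity of $D$ gives $Sq=Sq^\star$. By Theorem 2.1(a), $q=\mathtt{sign}(Gw)$ is identifiable with high probability, and then $q=q^\star$. □
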